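# How Many Centers Does Clustering Need under Heavy Tails?

Claude

*Autonomous unpublished manuscript*

We study optimal clustering with loss $|x|^p$, $p\ge1$, which includes the $k$-means and the $k$-medians. The $n$ observations have a density on $\mathbb R^d$ with a power tail of index $\alpha$, and $k\to\infty$, $k=o(n)$. Let $\alpha<p$ and $\gamma=p(d+\alpha)/(d(p-\alpha))$. We prove that the centers, weighted by their cluster sizes, recover the distribution if and only if $k/n^{1/\gamma}\to\infty$. For $\alpha=p$ the threshold is $\log n$. If $\alpha<p$ and $k^\gamma=o(n)$, one cluster holds almost the whole sample, and the $j$th largest has size of order $(k/j)^\gamma$ for all $2\le j\le k$. For $\alpha<p$ we also find the exact asymptotics of the optimal cost, of the gain from one more center, and of the local density of the centers. Below the threshold, on the line and with both tails heavy, the rescaled centers converge to a nonrandom sequence.

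*AMS subject classifications:* primary 62H30; secondary 62F12, 60D05, 60G70.

*Key words and phrases:* M-estimators, $k$-means, $k$-medians, heavy tails, quantization.

## 1. INTRODUCTION

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$, let $\mu_n=\sum_{i=1}^n\delta_{X_i}$, and fix $p\ge1$. For a measure $\mu$ and a finite nonempty set $C$, put
$$L(\mu,C)=\int \operatorname{dist}(x,C)^p\,d\mu(x),\qquad D_n(m)=\min_{\#C\le m}L(\mu_n,C).$$
Let $\hat C_n$ be any measurable choice of a set attaining $D_n(k)$. This is the M-estimator for the kernel $\min_{i\le k}|x-\theta^{(i)}|^p$. It gives the $k$-means for $p=2$ and the $k$-medians for $p=1$. Assign each observation to a nearest center, and let $N_1\ge\dots\ge N_k$ be the cluster sizes. Let $\hat P_n$ be the probability measure which gives each center the proportion of the sample assigned to it.

For fixed $k$ and finite variance, Hartigan (1978) and Pollard (1981) showed that the $k$-means estimate the minimizer of a population criterion. Arcones (2000, Section 5) considered these estimators under heavy tails. He stated a stable limit theorem for the $k$-means, of index $1<\alpha\le2$, and recommended the $k$-medians as more robust. That theorem assumes a population minimizer. But if $\Pr\{X>t\}$ is of order $t^{-\alpha}$ with $1<\alpha<2$, then
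$$E[\min(X^2,(X-t)^2)-X^2]\le-t^2\Pr\{X>t\}\to-\infty ,$$
so there is no minimizer for $k\ge2$. This is case (iii) in the trichotomy of Blanchard, Jaffe and Zhivotovskiy (2025). They keep $k$ fixed, trace inconsistency to unbalanced clusters, and remark that they know no meaningful form of consistency in this case.

Since the tail draws the centers away, we ask how many centers must be supplied before the body of the distribution receives some, and what the clustering looks like until then. We assume throughout:

**(A.1)** $P$ has a density $f$, and $|x|^{d+\alpha}f(x)-h(x/|x|)\to0$ as $|x|\to\infty$. Here $\alpha>0$, and $h\ge0$ is continuous on the unit sphere and not identically zero.

**(A.2)** $k=k_n\to\infty$ and $k/n\to0$.

To our knowledge, the existing limit theorems for a growing number of centers require at least a $p$th moment. For population quantizers there is Zador's theorem (see Graf and Luschgy, 2000). Samples were treated by Fisher and Hochbaum (1980), Hochbaum and Steele (1982) and Wong (1984), among others. We are mainly concerned with $\alpha<p$, where that moment is infinite. In this case put
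$$\beta=\frac{\alpha d}{p(d+\alpha)},\qquad \gamma=\frac{p(d+\alpha)}{d(p-\alpha)},\qquad \sigma=\frac{d(p-\alpha)}{d+p}=\frac{\alpha}{\gamma-1}.$$

In Section 2, we find a constant $A$ such that $D_n(k)\sim\beta k\lambda_n/(1-\beta)$ in probability, where $\lambda_n=n^{p/\alpha}(A/k)^{1/\beta}$. This law of large numbers says nothing directly about the body of the sample, whose share of the cost is negligible.

In Section 3, we show that the law of large numbers can be differenced at a single step:
$$D_n(k)-D_n(k+1)\sim\lambda_n\quad\text{in probability.}\tag{1.1}$$
This is our main tool. It does not follow from convexity, since $D_n$ need not be convex (take $p=1$ and an equilateral triangle). We obtain it from isolated pairs of observations in the tail.

In Section 4, we prove that $\hat P_n$ is consistent exactly when $k^\gamma/n\to\infty$, and we settle the cases $\alpha\ge p$ as well. We then obtain a Zipf law for the cluster sizes. When $k^\gamma=o(n)$, it reads
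$$n-N_1\asymp k^\gamma,\qquad N_j\asymp(k/j)^\gamma\quad(2\le j\le k).$$
These orders do not depend on $n$.

In Section 5, we locate the centers. Above the threshold they follow Zador's density, but a fixed cube of positive probability holds only of order $(k^\gamma/n)^{1/(\gamma-1)}=o(k)$ of them. Below the threshold, on the line and with both tails heavy, they have a nonrandom scaling limit. Section 6 gives examples.

We write "whp" for "with probability tending to one". The letters $c,K$ denote positive constants which may change from line to line. They depend only on $P$, $p$ and on parameters fixed in the argument at hand. $B_R$ is the closed ball of radius $R$ about $0$, cubes are half-open, and $\mu|H$ is the restriction of $\mu$ to $H$.

Put $f_\infty(x)=|x|^{-d-\alpha}h(x/|x|)$. By (A.1), $\Pr\{|X|>t\}\le Kt^{-\alpha}$ for all $t>0$, and
$$R^{d+\alpha}f(Rz)\to f_\infty(z)\quad\text{as }R\to\infty,\text{ locally uniformly in }z\ne0.\tag{1.2}$$
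We fix a cube $Q_*\subset\{1/2<|x|<1\}$ on whose closure $f_\infty>0$.

We use the Efron–Stein inequality in the following form. Suppose that deleting an observation changes $Y=Y(\mu_n)$ by at most one, and does not change it if the observation lies outside $H$. Then
$$\operatorname{Var}Y\le nP(H).\tag{1.3}$$

Except in Theorem 5 and Section 6, we assume $\alpha<p$.

## 2. A LAW OF LARGE NUMBERS FOR THE OPTIMAL COST

We first replace the constraint on the number of centers by a penalty. This gives a facility location problem, to which the subadditive method for Euclidean functionals applies (see Hochbaum and Steele, 1982; Yukich, 1998). For a finite point configuration $\xi$, let
$$\Phi(\xi)=\min_C\{L(\xi,C)+\#C\},\qquad\Phi(0)=0.$$
Then
$$\Phi(\xi)\le\Phi(\xi+\xi')\le\Phi(\xi)+\Phi(\xi'),\qquad\Phi(\delta_x)=1.\tag{2.1}$$
For an optimal $C$, every point is within distance $1$ of $C$. Hence, for sets $H_i$ at mutual distances greater than $2$,
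$$\Phi(\xi)\ge\sum_i\Phi(\xi|H_i).\tag{2.2}$$

Let $\Pi_u$ be a Poisson process of constant intensity $u$, and let $\varphi_\ell(u)=\ell^{-d}E\,\Phi(\Pi_u|[0,\ell)^d)$. By (2.1), $\varphi_\ell$ is 1-Lipschitz, $\varphi_\ell(u)\le u$, and $\varphi_\ell\to\varphi:=\inf_\ell\varphi_\ell$ as $\ell\to\infty$. Moreover,
$$4^{-d}(1-e^{-u})\le\varphi(u)\le\min(u,Ku^{d/(d+p)}).$$
The lower bound comes from (2.2). The last bound comes from placing centers on a lattice of mesh $u^{-1/(d+p)}$. Since $\alpha<p$,
$$A:=(1-\beta)\int_{\mathbb R^d}\varphi(f_\infty(z))\,dz\in(0,\infty).$$

Define $\rho=\rho_n$, $b=b_n$, $\lambda=\lambda_n$ and the function $J=J_n$ by
$$n\rho^{-\alpha}=(k/A)^\gamma,\qquad nb^{-\alpha}=k/A,\qquad\lambda=n\rho^{p-\alpha},\qquad J(R)=(R/\rho)^\sigma .$$
This $\lambda$ is the one in (1.1). Direct computation gives
$$nR^{p-\alpha}=\lambda J(R)^{1+p/d},\qquad nR^{-\alpha}=(k/A)^\gamma J(R)^{1-\gamma},\qquad J(b)=k/A.\tag{2.3}$$
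Let $R_0=\max(1,\rho)$. By (A.2), $b/R_0\to\infty$.

**LEMMA 1.** *For each $R\ge R_0$ there is a nonrandom set $G_R$, with $\#G_R\le KJ(R)$, having the following property. If $M\ge1$, $\mu$ has mass at most $n$, and $\mu\{|x|>t\}\le Mnt^{-\alpha}$ for $0<t\le R$, then*
$$L(\mu|B_R,G_R)\le KM\lambda J(R).$$

*Proof.* Let $R_i=2^iR_0$, and let $l$ be the least index with $R_l\ge R$. For $0\le i\le l$, take the points of the lattice $R_iJ(R_i)^{-1/d}\mathbb Z^d$ that lie within $\sqrt d$ mesh lengths of $B_{R_i}$. As $J(R_i)\ge1$, there are at most $KJ(R_i)$ of them. Let $G_R$ be the union of these sets.

For $i\ge1$, the annulus $B_{R_i}\setminus B_{R_{i-1}}$ contributes at most
$$KMnR_i^{-\alpha}\cdot R_i^pJ(R_i)^{-p/d}=KM\lambda J(R_i).$$
The same bound holds for $B_{R_0}$ if $R_0=1$. If $R_0=\rho$, we use $0\in G_R$ and $\int_{B_\rho}|x|^pd\mu\le KMn\rho^{p-\alpha}=KM\lambda$. Summing the geometric series gives both claims. ∎

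**THEOREM 2.** *Assume* (A.1), (A.2) *and $\alpha<p$. Then, locally uniformly in $x>0$,*
$$\frac{D_n(\lfloor xk\rfloor)}{k\lambda}\xrightarrow{\Pr}\psi(x):=\frac{\beta}{1-\beta}\,x^{1-1/\beta}.$$

*Proof.* Let $F_n(t)=\min_m\{D_n(m)+t\lambda m\}$. We first show that, for each $t>0$,
$$F_n(t)/(k\lambda)\xrightarrow{\Pr}t^{1-\beta}/(1-\beta).\tag{2.4}$$
Put
$$s=(t\lambda)^{1/p},\qquad r=(ns^{-\alpha})^{1/(d+\alpha)},\qquad\xi_n=\sum_{i=1}^n\delta_{X_i/s}.$$
Then $r^d=t^{-\beta}k/A$, $rs$ is a constant multiple of $b$, and $F_n(t)=t\lambda\Phi(\xi_n)$. So (2.4) says that $r^{-d}\Phi(\xi_n)\to\int\varphi(f_\infty)$ in probability. The intensity of $\xi_n$ at $rz$ is $(rs)^{d+\alpha}f(rsz)$, which converges as in (1.2).

Let $H=\{\delta<|z|\le1/\delta\}$ and tile $\mathbb R^d$ by cubes of side $\ell$. If a tile $S$ meets $rH$, pick $z_S\in S/r$. We can couple $\xi_n|S$ with a Poisson process of the same intensity so that the expected number of unmatched points is $O(1/n)$. The latter can be coupled with $\Pi_{f_\infty(z_S)}|S$ so that this expectation is $o(1)$, uniformly in $S$. By (2.1),
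$$E\Phi(\xi_n|S)=\ell^d\varphi_\ell(f_\infty(z_S))+o(1).$$
The same argument applies to the concentric cubes of side $\ell-3$. By (2.1) and (2.2), all limit points of $r^{-d}E\Phi(\xi_n|rH)$ lie between
$$(1-3/\ell)^d\int_H\varphi_{\ell-3}(f_\infty)\qquad\text{and}\qquad\int_H\varphi_\ell(f_\infty).$$
By (1.3), the variance of $\Phi(\xi_n|rH)$ is $O(r^d)$. Letting $\ell\to\infty$, we get $r^{-d}\Phi(\xi_n|rH)\to\int_H\varphi(f_\infty)$ in probability.

Next,
$$0\le\Phi(\xi_n)-\Phi(\xi_n|rH)\le\Phi(\xi_n|B_{\delta r})+\xi_n\{|y|>r/\delta\}.$$
Apply Lemma 1 with $\mu=nP$ and $R=\delta rs$. For large $n$, the right side has expectation at most $K(\delta^\sigma+\delta^\alpha)r^d$, with $K$ independent of $\delta$. Letting $\delta\to0$ proves (2.4).

Let $m(t)$ attain $F_n(t)$. For every $t'>0$ we have $F_n(t')\le F_n(t)+(t'-t)\lambda m(t)$. Taking $t'$ on either side of $t$, (2.4) gives $m(t)/k\to t^{-\beta}$ in probability. Consequently $D_n(m(t))/(k\lambda)\to\psi(t^{-\beta})$ in probability. The theorem follows, since $D_n$ is monotone and $\psi$ is continuous. ∎

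## 3. THE GAIN FROM ONE MORE CENTER

Let $\Delta_n(i)=D_n(i)-D_n(i+1)$. We start with a rough deterministic bound. The argument is a standard one in the analysis of $k$-median algorithms; compare Chrobak, Kenyon and Young (2006).

**LEMMA 3.** *For any sample and any $1\le m\le i$, we have $\Delta_n(i)\le3^pD_n(m)/(i+1-m)$.*

*Proof.* Let $C$, with $i+1$ points, attain $D_n(i+1)$, and let $C'$ attain $D_n(m)$. For each point of $C'$, mark a nearest point of $C$. Let $C''$ be the marked set. Then
$$\operatorname{dist}(x,C'')\le2\operatorname{dist}(x,C')+\operatorname{dist}(x,C),$$
so $L(\mu_n,C'')\le3^pD_n(m)$ by Minkowski's inequality. There are at least $i+1-m$ unmarked centers. The cluster of one of them contributes at most $3^pD_n(m)/(i+1-m)$ to $L(\mu_n,C'')$. Delete this center. ∎

**THEOREM 4.** *Assume* (A.1), (A.2) *and $\alpha<p$. For each $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon$, $P$ and $p$, such that whp*
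$$\max_{|i-k|\le\eta k}|\Delta_n(i)/\lambda-1|\le2\varepsilon .$$

*Proof.* We may assume $\varepsilon<1/4$. Use $s,r,\xi_n$ from the proof of Theorem 2 with $t=1$, so that $s^p=\lambda$.

By Theorem 2 and Lemma 3 with $m=\lfloor k/4\rfloor$, whp $\Delta_n(i)\le K\lambda$ for all $i\ge k/2$. Adding an observation $x$ to a set $C$ lowers the cost by at least $\operatorname{dist}(x,C)^p$. Hence there is a constant $M$ such that whp, for all $i\ge k/2$, every cluster of a set attaining $D_n(i)$ has diameter at most $Ms$.

Choose at least $ck$ disjoint cubes of side $2M+10$ in $rQ_*$. Say that such a cube holds an *isolated pair* if it contains exactly two points $x,y$ of $\xi_n$, both at distance more than $M$ from its boundary. The *weight* of the pair is $2^{1-p}|x-y|^p$. Call the pair *light* if its weight is in $[1-2\varepsilon,1-\varepsilon]$, and *heavy* if its weight is in $[1+\varepsilon,1+2\varepsilon]$.

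The intensity of $\xi_n$ on $rQ_*$ lies between two positive constants. So each cube holds a light pair with probability at least $c$, and likewise a heavy pair. By (1.3), the two counts have variance $O(k)$. Thus, for some $\theta>0$, whp there are at least $m=\lfloor\theta k\rfloor$ pairs of each kind.

Since $\psi'(1)=-1$, we may decrease $\theta$ so that $\theta<1/8$ and $|\psi'+1|<\varepsilon/2$ on $[1-3\theta,1+3\theta]$. By Theorem 2, whp, for all $|i-k|\le\theta k$,
$$D_n(i-m)-D_n(i)>(1-\varepsilon)m\lambda,\qquad D_n(i)-D_n(i+m)<(1+\varepsilon)m\lambda.\tag{3.1}$$

Fix such an $i$ and an optimal clustering with $i$ centers. By the diameter bound, each isolated pair either forms one cluster or forms two singleton clusters. Passing from one state to the other changes the number of centers by one, and changes the cost by $\lambda$ times the weight.

If $m$ light pairs were all split, merging them would contradict the first inequality in (3.1). So some light pair forms one cluster. Splitting it gives $\Delta_n(i)\ge(1-2\varepsilon)\lambda$.

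If $m$ heavy pairs each formed one cluster, splitting them would contradict the second inequality in (3.1). So some heavy pair is split. Merging it gives $\Delta_n(i-1)\le(1+2\varepsilon)\lambda$. The theorem follows with $\eta=\theta/2$. ∎

As a consequence, whp
$$D_n(k)-D_n(k+m)\le K\lambda m\qquad\text{for all }m\ge0,\tag{3.2}$$
$$D_n(k-m)-D_n(k)\ge c\lambda m\qquad\text{for all }0\le m<k.\tag{3.3}$$
For $m\le\eta k$, these follow by summing increments. For larger $m$, (3.2) follows from $D_n(k)\le K\lambda k$, and (3.3) follows from monotonicity.

## 4. CONSISTENCY AND THE SIZES OF THE CLUSTERS

Let $W_R$ be an $R$-net of the sphere $\{|x|=2R\}$, with cardinality depending only on $d$. Then
$$\operatorname{dist}(x,W_R)\le|x|-R=\operatorname{dist}(x,B_R)\qquad\text{for }|x|\ge2R.\tag{4.1}$$

**THEOREM 5.** *Assume* (A.1) *and* (A.2), *with any $\alpha>0$. Let*
$$k_n^*=\begin{cases}n^{d(p-\alpha)/(p(d+\alpha))}&\text{if }\alpha<p,\\ \log n&\text{if }\alpha=p,\\ 1&\text{if }\alpha>p.\end{cases}$$
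*Then $\hat P_n\to P$ weakly, in probability, if and only if $k_n/k_n^*\to\infty$.*

*Proof.* Suppose that $k/k_n^*\to\infty$. Then $D_n(\lfloor k/2\rfloor)=o_{\Pr}(nk)$. For $\alpha<p$ this follows from Theorem 2, since $\lambda/n\to0$. Otherwise use $D_n(1)\le\sum_i|X_i|^p$. This sum is $O_{\Pr}(n)$ if $\alpha>p$. It is $O_{\Pr}(n\log n)$ if $\alpha=p$, as is seen by truncating the summands at $n\log n$.

By Lemma 3, $D_n(k)-D_n(k+m)=o_{\Pr}(n)$ for each fixed $m$. Adding a finite $\delta$-net of $B_R$ to $\hat C_n$, we obtain
$$n^{-1}L(\mu_n|B_R,\hat C_n)\le\delta^p+o_{\Pr}(1)$$
for all fixed $R$ and $\delta$. Hence $n^{-1}\sum_i\min(1,\operatorname{dist}(X_i,\hat C_n))\to0$ in probability. So $\hat P_n$ has the same weak limit as the empirical measure.

Conversely, let $\alpha\le p$ and let $k/k_n^*$ be bounded along a subsequence. We claim that, along it, whp
$$D_n(k-m)-D_n(k)\ge cnm\qquad\text{for all }0\le m<k.\tag{4.2}$$
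For $\alpha<p$ this is (3.3), because $\lambda\ge cn$.

Let $\alpha=p$. The cubes $2^lQ_*$ with $n^{1/(4p)}\le2^l\le n^{1/(2p)}$ are disjoint, and there are at least $c\log n$ of them. Divide each into $M^d$ equal subcubes, with $M$ fixed and so large that there are more than $k$ subcubes in all. In each subcube take the concentric ball whose radius is one eighth of the side. By (1.2) and Chebyshev's inequality, whp every such ball in $2^lQ_*$ holds at least $cn2^{-lp}$ observations, for all these $l$.

A set of at most $k$ centers misses some subcube. Adding the midpoint of that subcube lowers the cost by at least $cn2^{-lp}\cdot2^{lp}$. So $\Delta_n(i)\ge cn$ for all $i\le k$, and (4.2) follows.

Now fix $R$ with $P(B_R)>0$, and replace the centers in $B_R$ by $\{0\}\cup W_R$. By (4.1), the cost grows by at most $n(2R)^p$. By (4.2), whp $\#(\hat C_n\cap B_R)\le K$. The probability measures whose support has at most $K$ points in the interior of $B_R$ form a weakly closed set, and $P$ is not in it. So $\hat P_n$ does not converge to $P$. ∎

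We return to $\alpha<p$. Chebyshev's inequality at the points $t=1,2,4,\dots$, whose error probabilities sum to $O(1/k)$, shows that whp
$$\mu_n\{|x|>t\}\le Knt^{-\alpha}\qquad\text{for all }0<t\le b.\tag{4.3}$$

**LEMMA 6.** *There are constants $K,\varepsilon_0>0$ such that whp:*

(i) *For all $R_0\le R\le b/2$, we have $L(\mu_n|B_R,\hat C_n)\le K\lambda J(R)$ and $\#(\hat C_n\cap B_R)\le KJ(R)$.*

(ii) $\operatorname{dist}(0,\hat C_n)\le KR_0^{1-\alpha/p}$.

(iii) *If $\rho\ge1$, then $B_{\varepsilon_0\rho}$ contains at most one center.*

*Proof.* Work on the event where (3.2), (3.3) and (4.3) hold.

(i) Adding $G_R$ to $\hat C_n$ lowers the cost by at least $L(\mu_n|B_R,\hat C_n)-L(\mu_n|B_R,G_R)$. By (3.2), it lowers the cost by at most $K\lambda J(R)$. Lemma 1 now gives the first bound.

Next replace $\hat C_n\cap B_R$ by $G_{2R}\cup W_R$. By (4.1) and Lemma 1, the cost grows by at most $K\lambda J(R)$. The number of centers falls by at least $\#(\hat C_n\cap B_R)-KJ(R)$. So (3.3) gives the second bound.

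(ii) Fix $a\ge1$ with $P(B_a)>1/2$. By (i) with $R=aR_0$, by (2.3), and since $J(R_0)\ge1$, whp
$$(n/2)(\operatorname{dist}(0,\hat C_n)-a)_+^p\le K\lambda J(R_0)\le KnR_0^{p-\alpha}.$$

(iii) Let $t=\varepsilon\rho$ with $\varepsilon\le1/2$; the constants below do not depend on $\varepsilon$. Let $U$ be the set of observations assigned to centers in $B_t$.

Let $R\ge\rho$. A point $x\in U$ with $R<|x|\le2R$ is at distance at least $R/2$ from $\hat C_n$. Adding an $(R/4)$-net of $B_{2R}$, which has bounded cardinality, saves at least $cR^p$ on each such point. By (3.2), there are at most $K\lambda R^{-p}$ such points. Summing over $R=2^l\rho$ gives
$$\sum_{x\in U,\ |x|>\rho}|x|^{p-1}\le K\lambda/\rho .$$
With $\kappa=\min(1,(p-\alpha)/2)$, (4.3) gives
$$\int_{B_\rho}|x|^{p-\kappa}d\mu_n\le K\lambda\rho^{-\kappa}.$$

Now replace all the centers in $B_t$ by the single point $0$. The cost of $x\in U$ grows by at most
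$$|x|^p-(|x|-t)_+^p\le p\min(t,|x|)\,|x|^{p-1}.$$
Bound this by $pt|x|^{p-1}$ outside $B_\rho$ and by $pt^\kappa|x|^{p-\kappa}$ inside. The total growth is at most $K(\varepsilon+\varepsilon^\kappa)\lambda$. If $B_t$ held two or more centers, this would contradict (3.3) for small $\varepsilon$. ∎

Parts (ii) and (iii) have the following consequence when $\rho$ exceeds a suitable constant. The center nearest to $0$ lies in $B_{\varepsilon_0\rho/3}$, and its cluster contains every observation in that ball. By (4.3), whp
$$n-N_1\le KnR_0^{-\alpha}.\tag{4.4}$$
For smaller $\rho$, (4.4) is trivial.

**THEOREM 7.** *Assume* (A.1), (A.2) *and $\alpha<p$. There are constants $c,K>0$, depending only on $P$ and $p$, such that whp*
$$c\,(k/j)^\gamma\le N_j\le K(k/j)^\gamma\qquad\text{for all }j\text{ with }\max\{2,(k^\gamma/n)^{1/(\gamma-1)}\}\le j\le k .$$
*In particular, if $k^\gamma=o(n)$, this holds for all $2\le j\le k$, and whp $ck^\gamma\le n-N_1\le Kk^\gamma$.*

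*Proof.* Let $T_j=\sum_{i>j}N_i$. We first prove that whp
$$T_j\le Kk^\gamma j^{1-\gamma}\qquad\text{for all }j\ge1.\tag{4.5}$$
By Lemma 6(ii), for $R\ge R_0$ the observations in $B_R$ are assigned to centers in $B_{K_1R}$, where $K_1\ge1$ is a constant. If $R\le b/(2K_1)$, Lemma 6(i) shows that these centers number at most $K_2J(R)$. So $T_j\le KnR^{-\alpha}$ when $j\ge K_2J(R)$.

Choose $R$ with $J(R)=j/K_2$. By (2.3), we get (4.5) for $K_2J(R_0)\le j\le ck$. Larger $j$ are covered by monotonicity. Smaller $j$ are covered by $T_j\le T_1$, (4.4) and (2.3). The upper bound in the theorem follows, since $N_j\le2T_{\lfloor j/2\rfloor}/j$ for $j\ge2$.

For the lower bound, fix $R_*\ge1$ such that $cR^{-d-\alpha}\le f\le KR^{-d-\alpha}$ on $RQ_*$ for all $R\ge R_*$. Consider the powers of two $R$ with $\max(R_0,R_*)\le R\le\delta b$. Divide $RQ_*$ into $\lceil J(R)^{1/d}\rceil^d$ equal subcubes $S$, and put
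$$n_R=nP(RQ_*)\asymp nR^{-\alpha},\qquad Y_R=\sum_S|\mu_n(S)-nP(S)| .$$
We have $EY_R\le(2^dJ(R)n_R)^{1/2}$ and $J(R)/n_R\le K(R/b)^{\sigma+\alpha}$. Fix $\delta\le1/2$ so small that $EY_R\le n_R/8$. By (1.3), $\Pr\{Y_R>n_R/4\}\le64/n_R$. These bounds sum to $O(1/k)$. So whp $Y_R\le n_R/4$ for all these $R$, and in particular $\mu_n(RQ_*)\ge3n_R/4$.

Let $a=MRJ(R)^{-1/d}$. By Lemma 6(i) and (2.3), the number of observations in $RQ_*$ farther than $a$ from $\hat C_n$ is at most $KM^{-p}nR^{-\alpha}$. Fix $M\ge1$ so that this is at most $n_R/8$.

The balls of radius $a$ about any $j$ centers meet at most $Kj$ subcubes. So they contain at most $Y_R+Kjn_R/J(R)$ observations of $RQ_*$. This is at most $3n_R/8$ if $J(R)\ge K_3j$, for a suitable constant $K_3$. In that case $T_j\ge n_R/4$.

For $j$ in the stated range, $J(\max(R_0,R_*))\le Kj$. If also $j\le ck$, one of our radii satisfies $K_3j\le J(R)\le Kj$. By (2.3), $T_j\ge ck^\gamma j^{1-\gamma}$. By (4.5), there is then a constant integer $M'$ with $T_{M'j}\le T_j/2$. Hence
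$$N_j\ge(T_j-T_{M'j})/(M'j)\ge c(k/j)^\gamma .$$
For $j>ck$ it is enough that $N_j\ge1$. This holds because the observations are distinct and $k<n$. ∎

## 5. CONVERGENCE OF THE CENTERS

We use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). There is a constant $q=q(d,p)\in(0,\infty)$ such that, for each integrable $w\ge0$ with bounded support,
$$\lim_{m\to\infty}m^{p/d}\min_{\#C\le m}L(w\,dx,C)=q\Big(\int w^{d/(d+p)}\Big)^{1+p/d}.\tag{5.1}$$
For $d=1$, $q=2^{-p}/(p+1)$. Put $Z=(pq/d)^{d/(d+p)}$.

Under a moment condition, optimal population centers have limiting density proportional to $f^{d/(d+p)}$ (ibid., Theorem 7.5). For $\alpha<p$ this function is not integrable. It still describes the sample centers locally, with a normalization fixed by the tail.

**THEOREM 8.** *Assume* (A.1), (A.2) *and $\alpha<p$. Let $Q$ be a cube.*

(a) *If $k^\gamma/n\to\infty$, then*
$$\big((k/A)^\gamma/n\big)^{-1/(\gamma-1)}\,\#(\hat C_n\cap Q)\xrightarrow{\Pr}Z\int_Qf^{d/(d+p)} .$$

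(b) *If $R_n/R_0\to\infty$ and $R_n/b_n\to0$, then*
$$J(R_n)^{-1}\,\#(\hat C_n\cap R_nQ)\xrightarrow{\Pr}Z\int_Qf_\infty^{d/(d+p)} .$$

*Proof.* In (a), put $R=1$ and $w=f$; the normalizing factor is then $J(1)^{-1}$. In (b), put $R=R_n$ and $w=f_\infty$. In (b) we may assume that $0$ is not in the closure of $Q$. Indeed, we can subdivide $Q$, and by Lemma 6(i) the subcubes inside $B_\delta$ contribute at most $K\delta^\sigma$ to either side.

Write $J=J(R)$ and $n'=nR^{-\alpha}$. In both cases $J\to\infty$, $J=o(k)$ and $J=o(n')$. Let
$$\nu_n=\frac1{n'}\sum_{i=1}^n\delta_{X_i/R},\qquad\Gamma=\hat C_n/R,\qquad\bar L(H,C)=J^{p/d}L(\nu_n|H,C).$$
By (2.3), $\bar L(\mathbb R^d,C/R)=L(\mu_n,C)/(\lambda J)$. So Theorem 4 gives
$$\bar L(\mathbb R^d,\Gamma)\le\bar L(\mathbb R^d,\Gamma')+x+o_{\Pr}(1)\qquad\text{whenever }\#\Gamma'\le k+xJ,\tag{5.2}$$
uniformly over $\Gamma'$ and over bounded $x$ of either sign.

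Next we show that, locally uniformly in $y>0$,
$$V_n(y):=\min_{\#C\le yJ}\bar L(Q,C)\xrightarrow{\Pr}vy^{-p/d},\qquad v=q\Big(\int_Qw^{d/(d+p)}\Big)^{1+p/d}.\tag{5.3}$$
Divide $Q$ into $l^d$ equal subcubes $S$, where $J=o(l^d)$ and $l^d=o(n')$. By the Cauchy–Schwarz inequality, and by (1.2) in case (b),
$$\sum_S\Big|\nu_n(S)-\int_Sw\Big|\xrightarrow{\Pr}0 .$$
Suppose that $C$ contains a regular grid in $Q$ with $\lfloor(\varepsilon J)^{1/d}\rfloor^d$ points. Then $J^{p/d}\operatorname{dist}(\cdot,C)^p$ is bounded on $Q$ by a constant $K_\varepsilon$. Its oscillation on each $S$ is at most $K_\varepsilon J^{1/d}/l\to0$. So its integrals over $Q$ with respect to $\nu_n$ and to $w\,dx$ differ by $o_{\Pr}(1)$, uniformly in such $C$. The grid can be added to any set, and $\varepsilon$ is arbitrary. Hence (5.1) gives (5.3) for each $y$, and monotonicity gives the uniformity.

Let $H_\delta=\{x:\operatorname{dist}(x,\partial Q)\le\delta\}$ and $e=\int_{H_{2\delta}}(1+w)$. Then $e\to0$ as $\delta\to0$. Let $W$ consist of the points of $J^{-1/d}\mathbb Z^d$ within $\sqrt dJ^{-1/d}$ of $H_\delta$. Whp $\#W\le eJ$ and $\nu_n(H_\delta)\le e$.

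For large $n$, a point outside $H_\delta$ is closer to $W$ than to any point on the other side of $\partial Q$. A point of $H_\delta$ is within $\sqrt dJ^{-1/d}$ of $W$. Therefore
$$\bar L(\mathbb R^d,\Gamma)\ge\bar L(Q,(\Gamma\cap Q)\cup W)+\bar L(Q^c,(\Gamma\setminus Q)\cup W)-d^{p/2}e .$$

Let $y_n=\#(\Gamma\cap Q)/J$, which is bounded whp by Lemma 6(i). Fix $y>0$. Apply (5.2) to the union of $\Gamma\setminus Q$, $W$ and a set attaining $V_n(y)$, with $x=y-y_n+e$. The terms over $Q^c$ cancel, and (5.3) yields
$$v(y_n+e)^{-p/d}+(y_n+e)\le vy^{-p/d}+y+(2+d^{p/2})e+o_{\Pr}(1).$$
If $v>0$, the function $vy^{-p/d}+y$ is strictly convex, with its minimum at
$$y^*=(pv/d)^{d/(d+p)}=Z\int_Qw^{d/(d+p)}.$$
Taking $y=y^*$ and $\delta$ small, we get $y_n\to y^*$ in probability. If $v=0$, take both $y$ and $\delta$ small. ∎

On the line we can identify the limit of each center below the threshold. Condition (5.4) below is the stationarity condition of Lloyd (1982) for the infinite measure $x^{-1-\alpha}dx$. Fort and Pagès (2002) studied recursions of this kind for laws with a finite $p$th moment.

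**THEOREM 9.** *Assume* (A.1) *and* (A.2), *with $d=1$, $\alpha<p$, $h(1)h(-1)>0$ and $k^\gamma=o(n)$. Number the centers as $\dots<\hat c_{-1}<\hat c_0<\hat c_1<\cdots$, where $\hat c_0$ belongs to the largest cluster.*

(a) *There is a unique sequence $0=u_0<u_1<\cdots$ such that $u_j\sim(\sigma j/Z)^{1/\sigma}$ and, for each $j\ge1$,*
$$u_j\ \text{ minimizes }\ u\mapsto\int_{(u_{j-1}+u_j)/2}^{(u_j+u_{j+1})/2}|x-u|^px^{-1-\alpha}\,dx.\tag{5.4}$$

(b) *For each $j\ge0$, we have $\hat c_{\pm j}/\rho_n\xrightarrow{\Pr}\pm h(\pm1)^{-1/(p-\alpha)}u_j$. For $j\ge1$, the size of the cluster of $\hat c_{\pm j}$, divided by $(k/A)^\gamma$, converges in probability to the integral of $f_\infty$ over the limiting Voronoi cell.*

(c) *If $p=2$ and $1<\alpha<2$, then*
$$\rho_n^{\alpha-1}(\hat c_0-EX)\xrightarrow{\Pr}\frac{(u_1/2)^{1-\alpha}}{\alpha-1}\Big(h(-1)^{1/(2-\alpha)}-h(1)^{1/(2-\alpha)}\Big).$$

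*Proof.* We treat the positive side; the negative side is the same. Here $\rho\to\infty$. Put $v_{n,j}=\hat c_j/\rho$, with the value $+\infty$ if there is no such center. By Lemma 6 and the remark after it, $v_{n,0}\to0$ in probability, and whp $v_{n,1}\ge\varepsilon_0$. The measures
$$\nu_n=(n\rho^{-\alpha})^{-1}\sum_{i=1}^n\delta_{X_i/\rho}$$
converge vaguely on $\mathbb R\setminus\{0\}$, in probability, to $f_\infty dx$. This rescaling divides costs by $\lambda$.

Let $M_n(t)=\#\{j\ge1:v_{n,j}<t\}$ and $z=Zh(1)^{1/(1+p)}/\sigma$. Theorem 8(b), with $Q=[0,1)$, gives $M_n(t_n)/t_n^\sigma\to z$ in probability whenever $t_n\to\infty$ and $t_n=o(b/\rho)$. Since $b/\rho\to\infty$, a diagonal argument gives
$$\lim_{t\to\infty}\limsup_{n\to\infty}\Pr\{|M_n(t)/t^\sigma-z|>\varepsilon\}=0\qquad\text{for each }\varepsilon>0.\tag{5.5}$$
In particular, each $v_{n,j}$ is bounded in probability.

Take a subsequence along which $(v_{n,j})_{j\ge0}$ converges in law to some $(v_j)$. By Skorokhod's representation, we may suppose that this sequence, $\nu_n$ and $\Delta_n(k-1)/\lambda$ all converge almost surely.

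We have $0=v_0<v_1$. For $j\ge1$, the rescaled cluster of $\hat c_j$ stays in a compact subset of $(0,\infty)$. If $v_j=v_{j+1}$, giving this cluster to $\hat c_{j+1}$ would cost $o(\lambda)$, which contradicts Theorem 4. So $(v_j)$ is strictly increasing. Each center minimizes the cost of its own cluster, and $f_\infty dx$ has no atoms. Passing to the limit, $(v_j)$ satisfies (5.4).

For $0<a<a'$, the minimizer of $\int_a^{a'}|x-u|^px^{-1-\alpha}dx$ is the unique root of
$$\int_a^{a'}\operatorname{sign}(x-u)|x-u|^{p-1}x^{-1-\alpha}\,dx=0 .$$
This root is strictly increasing in $a'$. Hence, in (5.4), two consecutive terms determine the next. By homogeneity, all strictly increasing solutions starting from $0$ are proportional. So $v_j=Vu_j^*$, for one nonrandom solution $(u_j^*)$ and a random $V>0$.

Since $v_{n,j}<t$ if and only if $M_n(t)\ge j$, (5.5) implies that $v_j/j^{1/\sigma}\to z^{-1/\sigma}$ in probability as $j\to\infty$. Therefore $u_j^*/j^{1/\sigma}$ has a positive finite limit, and $V$ is a constant which does not depend on the subsequence. This proves (a) and the convergence of the centers. The convergence of the sizes follows from that of $\nu_n$.

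For (c), let $I=[-t_-,t_+]$, where $t_\pm=h(\pm1)^{-1/(2-\alpha)}u_1/2$. This is the limiting central cell. Since $\hat c_0$ is the mean of its cluster, (b) gives
$$N_1\hat c_0=\sum_{i=1}^nX_i1_{\{X_i\in\rho I\}}+o_{\Pr}(n\rho^{1-\alpha}).$$
The sum has mean $nEX-n\rho^{1-\alpha}(\int_{I^c}xf_\infty(x)\,dx+o(1))$. Its variance is $O(n\rho^{2-\alpha})$, which is $o((n\rho^{1-\alpha})^2)$ because $n\rho^{-\alpha}\to\infty$. By (4.4), $N_1/n=1-O_{\Pr}(\rho^{-\alpha})$. Hence $\rho^{\alpha-1}(\hat c_0-EX)$ converges in probability to $-\int_{I^c}xf_\infty(x)\,dx$, which is the stated value. ∎

## 6. SOME EXAMPLES

The $d$-variate Student law with $\alpha$ degrees of freedom satisfies (A.1) with constant $h$. Theorem 5 measures the advantage of the $k$-medians over the $k$-means for these laws. Under (A.2), $\hat P_n$ is consistent exactly when $k$ grows faster than the following.

| Law | $k$-means | $k$-medians |
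|---|---|---|
| $d=1$, $\alpha=3/2$ | $n^{1/10}$ | $1$ |
| $d=1$, $\alpha=1$ (Cauchy) | $n^{1/4}$ | $\log n$ |
| $d=2$, $\alpha=1$ | $n^{1/3}$ | $\log n$ |
| $d=1$, $\alpha=1/2$ | $n^{1/2}$ | $n^{1/3}$ |

For a Cauchy sample on the line and $k=\lfloor n^{1/5}\rfloor$, Theorem 7 shows that the $k$-means leave only of order $n^{4/5}$ observations outside one cluster. For $k=\lfloor n^{1/2}\rfloor$ they are consistent, but by Theorem 8 a fixed interval holds only of order $n^{1/3}$ centers.

For $d=1$, $p=2$ and $\alpha=1/2$, the sequence in Theorem 9 is explicit. The centroid of $[a,a']$ under $x^{-3/2}dx$ is $\sqrt{aa'}$, so $j(j+1)$ solves (5.4), with cells $[j^2,(j+1)^2]$. Since $\sigma=1/2$ and $Z=6^{-1/3}$,
$$u_j=6^{2/3}j(j+1)/4 .$$
If $h(\pm1)=h$ and $k=o(n^{1/2})$, the size of the cluster of $\hat c_{\pm j}$, $j\ge1$, divided by $k^2$, converges in probability to
$$\frac{4h^{4/3}}{6^{1/3}A^2}\cdot\frac1{j(j+1)} .$$

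Finally, consider the range $d=1$, $p=2$, $1<\alpha<2$ of Arcones (2000, Theorem 15). For $k=1$ the center is the sample mean, whose error has order $n^{1/\alpha-1}$ and a stable limit. Now let $k\to\infty$ with $k^\gamma=o(n)$, and let $h(1)$ and $h(-1)$ be positive and different. Exactly one center remains bounded, and it converges to $EX$. By Theorem 9(c), its error is asymptotic to a nonzero constant times $n^{1/\alpha-1}k^{\gamma(1-1/\alpha)}$. The stable fluctuation is thus replaced by a deterministic bias of larger order.
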